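# Truthful Teamwork Reinforcement Learning: Exponential Budget Balance under KL Regularization and a Sharp Threshold for Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In teamwork reinforcement learning (RL), $N$ agents control disjoint blocks of a Markov decision process (MDP). The team maximizes their private rewards plus a concave utility. Eliciting the rewards requires payments, and in general these cannot sum to zero. We study how small the imbalance can be for exactly optimal, dominant-strategy truthful mechanisms, with public dynamics and rewards in $[0,1]$.

Without the concave term, the imbalance can be a constant for every $N$. We prove that a KL penalty of weight $\tau\le1$ toward a reference policy reduces it to $O(\exp(-\tau(1-\gamma)^2N/100))$ in **every** finite MDP with discount factor $\gamma$. For fixed $\gamma\ge1/2$ and small $\tau$, the order $\tau N$ of the exponent is optimal. For arbitrary concave utilities of $d$ features, when each deterministic policy visits at most $k$ agents and $k$ divides $N$, we determine the worst-case imbalance up to a polynomial factor in $N/k$. It changes from polynomial to exponentially small at $N=2k(d+1)$. Under additional assumptions, and with ex post incentives, exponential bounds persist when dynamics are private and policies are hidden.

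## 1 Introduction

A large sequential task is often shared among specialists, each of whom handles one part and passes the work on. Yu *et al.* (2022) formalize this as *teamwork RL*. Agents own disjoint state blocks and have private rewards, and a team lead steers them toward the maximum of a concave objective by reshaping those rewards. Their analysis assumes that the agents follow the protocol. An agent with private interests, however, may gain by acting as if its rewards were different.

The classical remedy is to use the payments of Groves (1973). They make honesty optimal, but the team must then receive a subsidy or destroy money (Green and Laffont, 1979). In teamwork RL, the amount can be a constant fraction of the team's entire value. Exponentially small imbalance is known for special problems, notably auctions of identical objects (Guo and Conitzer, 2009; Moulin, 2009). For general problems, the standard alternative is to ignore one agent and hand it the surplus. This gives up optimality and loses welfare of order $1/N$ (Nath and Sandholm, 2016).

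In this work, we ask when a self-interested team can reach its exact optimum with almost no outside money. The answer depends on the concave utility. Our contributions are as follows.

- **KL regularization gives exponential balance.** A policy KL penalty makes the imbalance exponentially small in $N$. The bound needs no assumption on the transitions or the partition, and does not depend on the numbers of states and actions (Theorem 1).
- **General concave utilities have a sharp threshold.** For utilities of $d$ features, with at most $k$ agents visited per deterministic policy, we find the exact exponent of the worst-case imbalance (Theorem 2).
- **The lead need not see inside the blocks.** We extend the upper bounds, with weaker parameters and in ex post equilibrium, to private dynamics and hidden policies. This requires either that agents bear their own KL costs, or that the utility is smooth and two independent episodes can be run (Theorem 3).

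Related work is discussed in Appendix A.

## 2 A Strategic Teamwork RL Model

### 2.1 Problem Formulation

Consider a finite MDP with transition kernel $P$, initial distribution $\Xi$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. A policy $\pi$ has the normalized occupancy measure
$$\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$
The feasible measures form the convex hull of those of the deterministic stationary policies (Puterman, 1994).

**Team and state blocks** The states are partitioned into $\mathcal S_0,\mathcal S_1,\dots,\mathcal S_N$, where $N\ge2$. The lead controls $\mathcal S_0$, which may be empty. Agent $i$ controls $\mathcal S_i$, and $i(s)$ denotes the owner of $s$. Agent $i$ has a private reward $r_i(s,a)\in[0,1]$ that vanishes outside $\mathcal S_i$. We write $r=\sum_ir_i$.

**Team objective** For a public concave utility $\rho$, the team solves
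$$\max_\mu\ \langle r,\mu\rangle+\rho(\mu).\tag{1}$$
We assume that $\rho$ is upper semicontinuous and finite at some feasible measure. It may equal $-\infty$ elsewhere, which covers shared cost constraints.

**Mechanisms** Until Section 4.3, the dynamics are public and the selected policy is carried out. A mechanism maps reported rewards to a measure $\mu$ and payments $\phi_i$. Agent $i$ obtains $\langle r_i,\mu\rangle+\phi_i$.

The mechanism is *optimal* if $\mu$ solves (1) for the reports. It is *truthful* if honest reporting is a dominant strategy. Its *imbalance* is the supremum of $|\sum_i\phi_i|$ over all reports.

If the imbalance is $\delta$, charging everyone a further $\delta/N$ gives a mechanism that needs no subsidy and destroys at most $2\delta$. We take participation in the team as given.

## 3 A Finite-Difference Framework for Budget Balance

### 3.1 Payments via Counterfactual Teams

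Fix the reports. For $U\subseteq[N]$, let $r^U=\sum_{i\notin U}r_i$. Let $W(U)$ be the value of (1) with reward $r^U$, and let $R(U)\in[0,1]$ be the largest value of $\langle r^U,\mu\rangle$ among its maximizers. Set
$$F(U)=NW(U)-R(U).$$
These quantities do not depend on the reports of agents in $U$. If $\mu^*$ solves (1), then
$$0\le W(\emptyset)-W(U)\le\sum_{i\in U}\langle r_i,\mu^*\rangle.\tag{2}$$

For a set function $f$ and disjoint sets $A,T$, define
$$\partial_Tf(A)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(A\cup S).$$
We use the averages
$$\Delta_j=(-1)^j\operatorname*{avg}_{|T|=j}\partial_TF(\emptyset),\qquad \Delta_j^i=(-1)^j\operatorname*{avg}_{|T|=j,\ i\notin T}\partial_TF(\{i\}).$$

> **Algorithm 1** Truthful teamwork of order $t\in[N]$
>
> 1. Collect the reports and compute $F(U)$ for all $|U|\le t$.
> 2. Select a solution $\mu^*$ of (1) with $\langle r,\mu^*\rangle=R(\emptyset)$.
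> 3. Set $h_i=\frac1N\sum_{j=0}^{t-1}\Delta^i_j$ and pay agent $i$ the amount $\phi_i=\sum_{j\ne i}\langle r_j,\mu^*\rangle+\rho(\mu^*)-h_i$.

The order $t$ is always chosen independently of the reports.

**Lemma 1.** *Algorithm 1 is optimal and truthful, and $\sum_i\phi_i=\Delta_t$. Moreover, $|\Delta_1|\le1$.*

*Proof.* Agent $i$ obtains the objective (1), evaluated with its true reward and the others' reports, minus $h_i$. Since $h_i$ does not depend on its report, honesty is optimal.

Averaging the identity $\partial_{T\cup\{i\}}F(\emptyset)=\partial_TF(\{i\})-\partial_TF(\emptyset)$ gives $\Delta_{j+1}=\Delta_j-\frac1N\sum_i\Delta_j^i$. Hence $\sum_i\phi_i=F(\emptyset)-\sum_ih_i=\Delta_t$.

Finally,
$$\Delta_1=\sum_i\big(W(\emptyset)-W(\{i\})\big)-R(\emptyset)+\operatorname*{avg}_iR(\{i\}),$$
and the first sum lies in $[0,R(\emptyset)]$ by (2). ∎

### 3.2 A Parity Obstruction

Our lower bounds use a classical test (Holmström, 1979; Walker, 1980).

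**Lemma 2.** *Give each agent two possible rewards, indexed by $\sigma_i=\pm1$. Suppose that for each profile $\sigma$, all solutions of (1) have the same total private reward. Let $F_\sigma$ be the value of $F(\emptyset)$ at that profile. Then every optimal truthful mechanism has imbalance at least $|\mathbb E[F_\sigma\prod_i\sigma_i]|$, where $\sigma$ is uniform.*

*Proof.* Fix the other agents' reports. By truthfulness, agent $i$'s utility is convex in $r_i$, with the selected measure as a subgradient. By optimality, the same holds for the value of (1). Integrating along segments shows that the two differ by a quantity $h_i$ independent of $r_i$. Thus $\sum_i\phi_i=F_\sigma-\sum_ih_i$. Multiplying by $\prod_i\sigma_i$ and averaging removes every $h_i$. ∎

With $\rho=0$, this test gives instances of imbalance at least $1/8$ for every $N$ (Appendix C.3). A large team alone therefore does not help.

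## 4 Concrete Guarantees for Concave Utilities

Below, $c_1,c_2,c_3$ are positive absolute constants.

### 4.1 KL-Regularized Teams

Let $\pi_0$ be a reference policy with full support, and let $\pi_\mu$ be the policy induced by $\mu$. Consider the concave utility
$$\rho(\mu)=-\tau\sum_{s,a}\mu(s,a)\log\frac{\pi_\mu(a|s)}{\pi_0(a|s)}.\tag{3}$$
A uniform $\pi_0$ gives maximum-entropy RL.

**Theorem 1** (Exponential balance in every MDP)**.** *Let $\rho$ be given by (3), with $0<\tau\le1$.*

*(a) For every MDP, partition and reference policy, some order of Algorithm 1 has imbalance at most*
$$c_1\exp\big(-\tau(1-\gamma)^2N/100\big).$$
*Every truthful agent obtains at least $-c_1/N$.*

*(b) Let $\gamma\ge1/2$ and $\tau(1-\gamma)\le1/40$, and let $N\ge4$ be even. There is an instance in which every optimal truthful mechanism has imbalance at least*
$$\tfrac13\,\tau(1-\gamma)\exp\big(-10\,\tau(1-\gamma)N\big).$$

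The difficulty in (a) is that removing one agent's reward can change action probabilities by a factor exponential in $H/\tau$. A perturbation expansion around the optimum is therefore inadequate. We use the fact that the blocks are disjoint, so the agents' discounted occupation times sum to at most $H$. This lets us charge large policy changes to differences of lower order, and leads to one quadratic inequality that controls all orders at once.

Low orders are already useful. For fixed $t,\tau,\gamma$, inequality (8) below gives imbalance $O(N^{1-t})$ from $O(N^t)$ solutions of (1).

### 4.2 Arbitrary Concave Utilities

We say that the utility has *dimension* $d$ if $\rho(\mu)=\psi(C\mu)$, where $C\mu\in\mathbb R^d$ and $\psi$ is concave and upper semicontinuous.

The MDP has *crew size* $k$ if each deterministic stationary policy gives positive occupancy to at most $k$ agents' blocks. This holds, for example, when the lead starts by assigning the task to a workflow of at most $k$ agents.

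Let $B(N,k,d)$ be the supremum, over such instances, of the least imbalance of an optimal truthful mechanism. Define
$$I(\alpha)=\begin{cases}1+\alpha\log_2\alpha+(1-\alpha)\log_2(1-\alpha),&0<\alpha<1/2,\\0,&\alpha\ge1/2.\end{cases}$$

**Theorem 2** (Exact exponent)**.** *Let $m=N/k$ be an integer and let $d\ge0$. Then*
$$c_2\,m^{-9}\,2^{-mI((d+1)/m)}\ \le\ B(N,k,d)\ \le\ 5m^3\,2^{-mI((d+1)/m)}.$$
*Algorithm 1 attains the upper bound, also for nonintegral $m\ge1$. The lower bound holds already for concave quadratic utilities and $\gamma=1/2$.*

Thus the imbalance is exponentially small in $m$ when $N\ge(2+\epsilon)k(d+1)$ for a fixed $\epsilon>0$. It is at least inverse polynomial when $N\le2k(d+1)$.

The main point is the dependence on $d$. An optimal policy may mix $d+1$ crews, and treating their union as one crew would give an exponent of only $m/(d+1)$. At $d+1=m/4$ that gives no decay, whereas the true rate is about $2^{-0.189m}$. The gain comes from the shadow reward of the concave utility, which certifies optimality one crew at a time.

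### 4.3 Private Dynamics and Hidden Policies

We now let agent $i$ report both $r_i$ and the transitions out of its states. The lead recommends a stationary policy, but each agent may secretly use any policy in its block. The lead observes the times and states at which blocks are entered, including time zero.

A mechanism is *ex post truthful* if no agent gains in expectation by misreporting, disobeying, or both, provided that the others are honest and obedient. Imbalance now refers to the expected total payment under honest and obedient play.

**Theorem 3.** *An optimal, ex post truthful mechanism exists in each of the following settings.*

*(a) The utility is (3) with $0<\tau\le1$. Each agent bears the KL cost of the action distributions it uses, and the lead's states have one action each. The imbalance is at most $c_3H\exp(-\tau(1-\gamma)^3N/100)$.*

*(b) The utility has dimension $d$, and the following conditions hold.*

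- *The agents' types range over a product set on which the crew size is at most $k=N/m$, and some policy never leaves $\mathcal S_0$.*
- *The function $\psi$ has an $L$-Lipschitz gradient and varies by at most $1$ over feasible measures.*
- *Each agent commits to one policy, which is run in two independent episodes, and values its average reward over the two.*
- *In each episode the lead also observes $Y=(1-\gamma)\sum_t\gamma^tC(s_t,a_t)$.*

*The imbalance is at most $15mN\,2^{-mI((d+1)/m)}$.*

## 5 Conclusion and Discussion

The concave utility governs the cost of truthful teamwork. A policy KL penalty makes this cost exponentially small in every MDP. For general concave utilities and bounded crews, the worst-case cost has a threshold at $N=2k(d+1)$.

The two exponents in Theorem 1 differ by a factor of order $H$. That theorem does not cover a KL penalty on the occupancy measure itself, to which only Theorem 2 applies. Our mechanisms use direct reports and exact solutions of (1), and the best orders need exponentially many such solutions. We claim neither privacy nor exact individual rationality.

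# Appendix

**Roadmap:** Appendix A reviews related work. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A Related Work

**Redistribution Mechanisms** Bailey (1997) and Cavallo (2006) compute rebates from the other agents' reports. Algorithm 1 follows this idea, with higher-order corrections as in the jackknife. Guo and Conitzer (2009) and Moulin (2009) obtain exponential rates for identical objects, and Guo (2012) treats heterogeneous objects with unit demand. Moulin's analysis has a threshold at two agents per object, which is the closest precedent for the threshold in Theorem 2.

The closest precedent for Theorem 1 is Moulin (2010), who obtains exponential balance in Nash equilibrium for sharing an analytic cost of total demand. Guo (2026) obtains asymptotically optimal redistribution for a binary public project. Tacchetti *et al.* (2019) learn redistribution rules from data.

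**Regularized and Dynamic Mechanisms** Huang and Kannan (2012) implement entropy-regularized welfare truthfully. Our concern is the budget that such an implementation needs. Athey and Segal (2013) balance the budget of a dynamic mechanism under Bayesian incentives, whereas we use no prior. Theorem 3 uses execution-contingent payments, as in Porter *et al.* (2008), and a two-sample estimate of a quadratic, as in Casalaina-Martin *et al.* (2017).

**Proof Techniques** Lemma 3 is a set-function version of the formula of Opitz (1964). The decomposition by optimal solutions in Lemma 5 follows Clarkson and Shor (1989), and Lemma 4 extends its use to complex sampling probabilities. That lemma is related in spirit to correlation bounds between small-depth circuits and parity (Håstad, 2012).

## B KL-Regularized Teams

### B.1 A Calculus of Differences

For $x>0$ and $j\in\{0,1,2\}$, define
$$\|f\|_j=\max_A\sum_{T\cap A=\emptyset,\ |T|\ge j}x^{|T|}\,|\partial_Tf(A)|.$$
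Applying the one-variable product rule in each coordinate gives
$$\partial_T(fg)(A)=\sum_{S\subseteq T}\partial_Sf(A)\,\partial_{T\setminus S}g(A\cup S).\tag{4}$$

**Lemma 3.** *Let $f$ be nonincreasing under inclusion, and fix $A$. For nonempty $T$ disjoint from $A$, we can write*
$$e^{-f(A)}\,\partial_Te^f(A)=\theta_T\,\partial_Tf(A)+\varepsilon_T,$$
*where $e^{f(A\cup T)-f(A)}\le\theta_T\le1$ and $\sum_Tx^{|T|}|\varepsilon_T|\le e^{\|f\|_1}-1-\|f\|_1$.*

*Proof.* Let $M_f$ be the matrix with entries $M_f[A,A']=\partial_{A'\setminus A}f(A)$ for $A\subseteq A'$, and zero otherwise. By (4), $M_{fg}=M_fM_g$, so $M_{e^f}=\exp M_f$. Expanding the exponential around the diagonal part of $M_f$ by Duhamel's formula gives
$$\partial_Te^f(A)=\sum_{\ell\ge1}\ \sum_{A=A_0\subsetneq\dots\subsetneq A_\ell=A\cup T}\Big(\int e^{\sum_{j=0}^\ell\lambda_jf(A_j)}d\lambda\Big)\prod_{j=1}^\ell\partial_{A_j\setminus A_{j-1}}f(A_{j-1}).$$
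The integral is over the simplex $\{\lambda\ge0,\ \sum_j\lambda_j=1\}$, with total mass $1/\ell!$. By monotonicity it lies between $e^{f(A\cup T)}/\ell!$ and $e^{f(A)}/\ell!$.

The term $\ell=1$ defines $\theta_T$. For each $\ell\ge2$, the absolute products, weighted by $x^{|T|}$ and summed over all chains starting at $A$, total at most $\|f\|_1^\ell$. Summing over $\ell\ge2$ proves the bound. ∎

### B.2 Proof of Theorem 1(a)

We use the standard solution of a KL-regularized MDP (Geist *et al.*, 2019). The equations
$$e^{v_s(U)}=\sum_a\pi_0(a|s)e^{q_{sa}(U)},\qquad q_{sa}(U)=\frac{r^U(s,a)}{\tau}+\gamma\sum_{s'}P(s'|s,a)v_{s'}(U)\tag{5}$$
have a unique solution. The unique optimal measure is induced by $\pi_{sa}(U)=\pi_0(a|s)e^{q_{sa}(U)-v_s(U)}$, and
$$W(U)=(1-\gamma)\tau\sum_s\Xi(s)v_s(U).$$
Both $v_s$ and $q_{sa}$ are nonincreasing in $U$. Put $K=H/\tau$ and $x_0=1/(32HK)$, and let $0<x\le x_0$.

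**Step 1: first differences.** Fix $A$. Convexity of log-sum-exp gives
$$v_s(A)-v_s(A\cup T)\le\sum_a\pi_{sa}(A)\big(q_{sa}(A)-q_{sa}(A\cup T)\big).$$
Iterating this inequality yields
$$0\le v_s(A)-v_s(A\cup T)\le\sum_{j\in T}o_j,\qquad \sum_jo_j\le K.\tag{6}$$
Here $o_j=\tau^{-1}\mathbb E\sum_t\gamma^t\mathbf 1\{s_t\in\mathcal S_j\}$, for the policy $\pi(A)$ started at $s$. These coefficients depend on $s$ and $A$, but not on $T$.

Let $b=\max_s\|v_s\|_2$ and $\nu=xK+b$. The reward in (5) depends on only one coordinate of $U$, and $1/\tau+\gamma K=K$. Hence
$$\|v_s\|_1\le\nu,\qquad\|q_{sa}\|_1\le\nu,\qquad\|q_{sa}\|_2\le\gamma b.$$

**Step 2: higher differences.** Suppose that $\nu\le1$, so that $e^\nu-1-\nu\le\nu^2$. Fix $s$ and $A$. By (5),
$$e^{-v_s(A)}\partial_Te^{v_s}(A)=\sum_a\pi_{sa}(A)\,e^{-q_{sa}(A)}\partial_Te^{q_{sa}}(A).$$
Apply Lemma 3 to both sides, and let $\theta_T$ be the coefficient for $v_s$. This gives
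$$\sum_{|T|\ge2}x^{|T|}\theta_T|\partial_Tv_s(A)|\le\gamma b+2\nu^2.$$

By (6), $1-\theta_T\le\sum_{j\in T}o_j$. For each $j\in T$ we also have
$$|\partial_Tv_s(A)|\le|\partial_{T\setminus\{j\}}v_s(A)|+|\partial_{T\setminus\{j\}}v_s(A\cup\{j\})|.$$
Since $T\setminus\{j\}$ is nonempty when $|T|\ge2$,
$$\sum_{|T|\ge2}x^{|T|}(1-\theta_T)|\partial_Tv_s(A)|\le\sum_jo_j\cdot2x\|v_s\|_1\le2xK\nu\le2\nu^2.$$

Adding the two bounds and maximizing over $s,A$ gives $b\le\gamma b+4\nu^2$. We record this with some slack, for use in Appendix D:
$$\nu\le xK+5H\nu^2\qquad\text{whenever }\nu\le1.\tag{7}$$

The ratio $\nu/x$ is continuous on $(0,x_0]$. It tends to $K$ as $x\downarrow0$, because $b=O(x^2)$. It never equals $2K$, since (7) would then give $2\le1+20HKx\le1+20/32$. Therefore
$$\nu\le2xK\le\frac1{16H},\qquad\|W\|_1\le2x.$$

**Step 3: the private reward.** Fix $s$ and define
$$\Pi=\max_A\sum_a\sum_{T\cap A=\emptyset}x^{|T|}|\partial_T\pi_{sa}(A)|.$$
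Apply (4) to $e^{v_s}\pi_{sa}=\pi_0(a|s)e^{q_{sa}}$, isolate the term $S=\emptyset$, and divide by $e^{v_s(A)}$. Summing over $a,T$ and using Lemma 3 gives $\Pi\le e^\nu+(e^\nu-1)\Pi$. Since $\nu\le1/(16H)$,
$$\Pi\le\frac{e^\nu}{2-e^\nu}\le1+3\nu\le1+\frac3{16H}.$$

Now $R(U)=\sum_s\Xi(s)R_s(U)$, where
$$R_s(U)=\sum_a\pi_{sa}(U)\Big((1-\gamma)r^U(s,a)+\gamma\sum_{s'}P(s'|s,a)R_{s'}(U)\Big).$$
As a function of $U$, the reward has $\|\cdot\|_0$-norm at most $1+x\le2$. By (4), the number $M=\max_s\|R_s\|_0$ satisfies
$$M\le\Big(1+\frac3{16H}\Big)\Big(\frac2H+\gamma M\Big).$$
Hence $M\le38/13<3$, and so
$$\|F\|_1\le2Nx+3\qquad\text{for all }0<x\le x_0.\tag{8}$$

**Step 4: choosing the order.** For $1\le j\le Nx_0/e$, take $x=ej/N$. Then $\binom Njx^j\ge e^j$ and $\binom{N-1}j\ge\frac12\binom Nj$. By (8),
$$|\Delta_j|\le(2ej+3)e^{-j},\qquad|\Delta_j^i|\le2(2ej+3)e^{-j}.$$

Choose $t=\max\{1,\lfloor Nx_0/e\rfloor\}$. We have $x_0=\tau(1-\gamma)^2/32$ and $32e<100$, so the imbalance bound follows from Lemma 1. When $Nx_0<e$, we use $|\Delta_1|\le1$.

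The bounds on $\Delta_j^i$ are summable, so $h_i=W(\{i\})+O(1/N)$ with an absolute constant. A truthful agent obtains $W(\emptyset)-h_i\ge-O(1/N)$. ∎

### B.3 Proof of Theorem 1(b)

The lead owns the initial state. It has two actions $\pm1$ and a uniform reference policy. Action $a$ moves to $(i,a)\in\mathcal S_i$ for a uniformly random agent $i$. These states are absorbing and have one action each. An agent of type $\sigma_i$ has reward $1$ at $(i,\sigma_i)$ and $0$ elsewhere.

Put $\tau'=\tau(1-\gamma)$, $\beta=\gamma/(2N\tau')$ and $u=\sum_i\sigma_i$. Then
$$W=\gamma/2+\tau'\log\cosh(\beta u),\qquad R=\gamma/2+\tau'\beta u\tanh(\beta u).$$
Up to a constant, $F_\sigma$ therefore equals $\tau'(N-\beta\frac{d}{d\beta})\log\cosh(\beta u)$.

We use the Lévy–Khintchine formula (Pitman and Yor, 2003)
$$\log\cosh(\beta u)=\int_0^\infty\frac{1-\cos\omega u}{\omega\sinh y}\,d\omega,\qquad y=\frac{\pi\omega}{2\beta}.$$
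For even $N$, we have $\mathbb E[\cos(\omega u)\prod_i\sigma_i]=(-1)^{N/2}\sin^N\omega$. By Lemma 2, the imbalance is at least $\tau'|J|$, where
$$J=\int_0^\infty(N-y\coth y)\frac{\sin^N\omega}{\omega\sinh y}\,d\omega.$$

Since $y\coth y\le1+y$, the integrand is nonnegative for $y\le N-1$. Its negative part has integral at most
$$\int_{N-1}^\infty\frac{\coth y}{\sinh y}\,dy=\frac1{\sinh(N-1)}\le0.3\,e^{-N/4}\le0.3\,e^{-10N\tau'}.$$

For $\omega\in[\pi/2-N^{-1/2},\pi/2]$, we have $y\le10N\tau'\le N/4$. There, $N-y\coth y\ge N/2$ and $\sin^N\omega\ge1/2$. This interval contributes at least $(\sqrt N/\pi)e^{-10N\tau'}$. Hence
$$J\ge(2/\pi-0.3)e^{-10N\tau'}\ge\tfrac13e^{-10N\tau'}.\qquad∎$$

## C Arbitrary Concave Utilities

### C.1 Sampling with Complex Probabilities

For a set function $f$, define the polynomial
$$\Phi_f(\zeta)=\sum_U\zeta^{|U|}(1-\zeta)^{N-|U|}f(U)=\sum_T\zeta^{|T|}\partial_Tf(\emptyset).$$
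For $p\in[0,1]$, $\Phi_f(p)$ is the mean of $f(U)$ when each agent belongs to $U$ independently with probability $p$.

Fix $\lambda\in(0,1)$, and define $x,p\in(0,1)$ by
$$(1+x)^k=1+\lambda,\qquad(1-p)^k=1-\lambda.$$

**Lemma 4.** *Let $f(U)$ indicate that $U$ meets every member of a family of sets, each of size at most $k$. Then $|\Phi_f(\zeta)|\le\Phi_f(p)$ for all complex $\zeta$ with $|\zeta|\le x$.*

*Proof.* We induct on the size of the ground set. The claim is immediate if the family is empty or contains the empty set.

Otherwise, pick a member and order its elements $i_1,\dots,i_\ell$ greedily. Among the remaining elements, choose $i_j$ to maximize
$$b_j=\Pr\nolimits_p\big[f(U)=1\ \big|\ i_1,\dots,i_{j-1}\notin U,\ i_j\in U\big].$$
Since $f$ is nondecreasing, excluding one more element cannot increase such a probability. Thus $b_1\ge\dots\ge b_\ell\ge0$.

Split according to the first $i_j$ that belongs to $U$. Each restricted function has the same form on a smaller ground set. By induction,
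$$|\Phi_f(\zeta)|\le\sum_jx(1+x)^{j-1}b_j,\qquad\Phi_f(p)=\sum_jp(1-p)^{j-1}b_j.$$
For $j\le k$, convexity of the exponential shows that the partial sums of the weights satisfy
$$(1+x)^j-1\le j\lambda/k\le1-(1-p)^j.$$
Summation by parts completes the proof. ∎

**Lemma 5.** *Suppose that the crew size is $k$ and the utility has dimension $d$. Let $f=F-F(\emptyset)$. For $|\zeta|\le x$,*
$$|\Phi_f(\zeta)|\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{d+1}\Phi_{|f|}(p).\tag{9}$$

*Proof.* An *atom* $\omega$ consists of a deterministic stationary policy $\pi$ and a subset $E_\omega$ of the agents it visits. Thus $|E_\omega|\le k$. Set $y_\omega=C\mu^\pi$ and $R_\omega=\sum_{i\in E_\omega}\langle r_i,\mu^\pi\rangle$.

Call $\omega$ *available* if $E_\omega\cap U=\emptyset$. Since rewards are nonnegative,
$$W(U)=\max_\alpha\ \sum_\omega\alpha_\omega R_\omega+\psi\Big(\sum_\omega\alpha_\omega y_\omega\Big),\tag{10}$$
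where $\alpha$ ranges over distributions on available atoms. Also, $R(U)$ is the largest value of $\sum_\omega\alpha_\omega R_\omega$ at a maximizer.

*The nondegenerate case.* Suppose that $\psi$ is finite and differentiable, and that (10) has a unique maximizer for every $U$. This part of the proof allows arbitrary real numbers $R_\omega$.

Each maximizer $\alpha$ uses at most $d+1$ atoms. Indeed, fixing $y=\sum_\omega\alpha_\omega y_\omega$ leaves a linear program with $d+1$ equality constraints, and its unique solution is a vertex. The union $E$ of the sets $E_\omega$ used by $\alpha$ therefore has size at most $k(d+1)$.

Let $z=\nabla\psi(y)$ be the shadow reward. Call an atom *improving* if $R_\omega+\langle z,y_\omega\rangle$ exceeds the average of this quantity under $\alpha$. By the first-order condition, $\alpha$ is the maximizer for $U$ exactly when

- $U\cap E=\emptyset$, and
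- $U$ meets $E_\omega\setminus E$ for every improving atom $\omega$.

Let $\chi_\alpha$ be the indicator of this event. The two conditions concern disjoint coordinates, so Lemma 4 gives
$$|\Phi_{\chi_\alpha}(\zeta)|\le\Big(\frac{1+x}{1-p}\Big)^{|E|}\Phi_{\chi_\alpha}(p)\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{d+1}\Phi_{\chi_\alpha}(p).$$
These events partition the subsets of $[N]$, and $f$ is constant on each. Summing over them proves (9).

*The general case.* Inequality (9) is preserved under pointwise limits of $f$. Fix $\eta>0$. Replace $R_\omega$ by $(1+\eta)R_\omega+\xi^n_\omega$, and replace $\psi$ by
$$\psi_n(y)=\sup_{y'}\{\psi(y')-n\|y-y'\|^2\}.$$
These Moreau envelopes are finite, concave and differentiable, and they decrease pointwise to $\psi$.

For each $U$, the value is convex in $\xi^n$ and every maximizer is a subgradient. The maximizer is therefore unique for almost every $\xi^n$. Choose $\xi^n\to0$ so that uniqueness holds for all $U$. Then (9) holds for each perturbed problem.

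Pass to a subsequence along which the maximizers converge for every $U$. For fixed $n_0$ and $n\ge n_0$, we have $\psi\le\psi_n\le\psi_{n_0}$. Letting $n\to\infty$ and then $n_0\to\infty$ shows that the values converge, and that the limits $\alpha^\eta(U)$ solve (10) with rewards $(1+\eta)R_\omega$.

Comparing with a maximizer that attains $R(U)$ gives $\sum_\omega\alpha^\eta_\omega(U)R_\omega\ge R(U)$. As $\eta\downarrow0$, every limit point of $\alpha^\eta(U)$ solves (10), by upper semicontinuity. Hence the rewards converge to $R(U)$ and the values converge to $W(U)$. This proves (9). ∎

### C.2 The Upper Bound in Theorem 2

Put $D=d+1$. If $m\le2D$, use $t=1$ and Lemma 1. Otherwise, take $\lambda=1-2D/m$. Then
$$\Big(\frac{1+\lambda}{1-\lambda}\Big)^D(1+x)^{-N}=(1+\lambda)^{-(m-D)}(1-\lambda)^{-D}=2^{-mI(D/m)}.\tag{11}$$
By (2) and the inequality $p\le k^{-1}\log(m/2D)$,
$$\Phi_{|f|}(p)\le Np+1\le m^2.$$

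A binomial variable with parameters $N$ and $x/(1+x)$ has mean at most $Nx\le m$. It is therefore at most $2m$ with probability at least $1/2$. So some $t$, depending only on $N,k,d$, satisfies
$$\binom Ntx^t\ge\frac{(1+x)^N}{5m}.$$

If $t=0$, then (11) gives $5m\,2^{-mI(D/m)}\ge1$, and order one suffices. If $t\ge1$, the coefficient of $\zeta^t$ in $\Phi_f$ is $(-1)^t\binom Nt\Delta_t$. Cauchy's estimate on $|\zeta|=x$, together with (9) and (11), gives
$$|\Delta_t|\le5m^3\,2^{-mI(D/m)}.\qquad∎$$

### C.3 The Lower Bound in Theorem 2

**The MDP** Let $\gamma=1/2$, and divide the agents into $m$ crews of size $k$. At the initial state the lead chooses a crew $\ell$, a number $\epsilon\in\{-1,0,1\}$, and signs $b_i$ for the crew's members whose product is $+1$. The process moves to the absorbing state $(i,b_i)$ of a uniformly random member $i$.

An agent of type $\sigma_i$ has reward $1$ at $(i,\sigma_i)$ and $0$ elsewhere. Each matching sign thus contributes $w=1/(2k)$ to the private reward.

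Let $S$ be the set of crews whose types have product $+1$. For uniform $\sigma$, the set $S$ is uniform and $\prod_i\sigma_i=(-1)^{m-|S|}$. A crew's best private reward is $1/2$ if it belongs to $S$, and $1/2-w$ otherwise. With $\rho=0$, Lemma 2 gives
$$2^mB(N,k,d)\ge(N-1)w.\tag{12}$$
For $k=N$, this is the bound of $1/8$ stated in Section 3.2.

Set $n=\min\{d,\lfloor m/2\rfloor\}$. We prove that, for an absolute constant $c>0$,
$$B(N,k,d)\ge c\,m^{-7}\binom mn2^{-m}.\tag{13}$$
For $n=0$ this follows from (12), so assume $n\ge1$.

**A quadratic utility** Take unit vectors $\mathbf e,a_1,\dots,a_m\in\mathbb R^n$. Place features on the initial actions so that $C\mu=\mathbb E[\epsilon a_\ell]$. Let
$$\eta=m^{-7/2}/16,\qquad\psi(y)=-\tfrac w8\|y-\eta\mathbf e\|^2.$$

On the unit ball, $\psi$ is $(w/2)$-Lipschitz. Move probability $\theta$ from an action of nonmaximal private reward to an action of maximal private reward with $\epsilon=0$. This gains at least $w\theta$ in reward and loses at most $w\theta/2$ in utility. Hence every optimum uses only actions of maximal private reward.

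Define
$$\delta(S)=\eta^{-2}\min_{\sum_\ell|c_\ell|\le1}\Big\|\sum_{\ell\in S}c_\ell a_\ell-\eta\mathbf e\Big\|^2\in[0,1],\qquad\Gamma=\sum_S(-1)^{|S|}\delta(S).$$
The optimal utility is $-w\eta^2\delta(S)/8$ when $S\neq\emptyset$, and $-w\eta^2\delta([m])/8$ when $S=\emptyset$. With $\kappa=Nw\eta^2/8=m^{-6}/4096$, Lemma 2 gives
$$2^mB(N,k,d)\ge\big|(N-1)w+\kappa\big(\Gamma-1+\delta([m])\big)\big|.$$
Combining this with (12) and $\kappa\le(N-1)w$ yields $3\cdot2^mB(N,k,d)\ge\kappa|\Gamma|$. It remains to find vectors with $|\Gamma|\ge\binom mn/(4m)$.

**Random features** Let $a_\ell=g_\ell/\|g_\ell\|$ for independent standard Gaussian vectors $g_\ell$. Fix $S$ of size $s\ge1$, and let $G$ be the matrix with columns $(g_\ell)_{\ell\in S}$. By rotation invariance, the squared distance from $\mathbf e$ to its column space has mean $(n-s)_+/n$.

This squared distance is at most $\delta(S)$. The least-squares solution has $\sum_\ell|c_\ell|\le\eta\|G^+\|_F\|G\|_F$, where $G^+$ is the pseudoinverse. So equality holds whenever this last quantity is at most $1$.

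The product $\|G^+\|_F\|G\|_F$ is scale invariant, and hence independent of $\|G\|_F$. Markov's inequality gives $\Pr[\|G\|_F\le m]\ge1/2$. Thus equality fails with probability at most $2\Pr[\|G^+\|_F>1/(\eta m)]$.

Now $\|G^+\|_F^2$ is the trace of the inverse of the smaller Gram matrix of $G$. Each diagonal entry of that inverse is the reciprocal of the squared distance from one Gaussian vector to the span of the others. There are at most $m/2$ such squared distances, each $\chi^2$-distributed with $|n-s|+1$ degrees of freedom. Since $\Pr[\chi^2_j\le u^2]\le u^j$, a union bound gives
$$0\le\mathbb E\delta(S)-\frac{(n-s)_+}n\le m\,(\eta m^{3/2})^{|n-s|+1}.$$
For $s=0$ the difference is zero.

Because $\binom ms\le m^{|n-s|}\binom mn$, these errors contribute at most
$$\binom mn\cdot2\sum_{j\ge1}(16m)^{-j}\le\frac1{4m}\binom mn$$
to $\mathbb E\Gamma$. The main term is $1/n$ times the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{m-2}$, so
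$$\Big|\sum_s(-1)^s\binom ms\frac{(n-s)_+}n\Big|=\frac1n\binom{m-2}{n-1}\ge\frac1{2m}\binom mn.$$
Some realization therefore has $|\Gamma|\ge\binom mn/(4m)$, which proves (13).

**The exponent** If $d+1\le m/2$, then $n=d$ and $\binom mn\ge\binom m{d+1}/m$. Otherwise $n=\lfloor m/2\rfloor$. In both cases, the standard entropy bound for binomial coefficients gives
$$\binom mn2^{-m}\ge\frac{2^{-mI((d+1)/m)}}{m(m+1)}.$$
Together with (13), this proves the lower bound. ∎

## D Private Dynamics and Hidden Policies

The lead recommends a stationary policy that is optimal for the reports, breaking ties as in Algorithm 1.

For $s\in\mathcal S_j$, let $\hat u_j(s)$ be agent $j$'s expected normalized discounted payoff from entering at $s$ until leaving its block. It is computed from $j$'s report and the recommendation. In (a), it includes $j$'s KL cost. From one episode, the lead computes
$$Z_j=\sum_{t:\ \mathcal S_j\text{ is entered at time }t}\gamma^t\,\hat u_j(s_t).$$
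If $j$ is honest and obedient, the strong Markov property shows that $\mathbb EZ_j$ equals its actual expected payoff, whatever the others do.

### D.1 Proof of Theorem 3(a)

Pay $\phi_i=\sum_{j\ne i}Z_j-h_i$, where $h_i$ is independent of $i$'s report. If the others are honest and obedient, agent $i$ obtains in expectation the true team objective of the executed policy, minus $h_i$. Honesty and obedience maximize this. The expected total payment is $(N-1)W(\emptyset)-\sum_ih_i$.

We now need counterfactuals that ignore the removed agents' transitions. Replace (5) by
$$v_s(U)=\mathbf 1\{i(s)\notin U\}\,\tilde v_s(U),\qquad e^{\tilde v_s}=\sum_a\pi_0(a|s)e^{q_{sa}},\qquad q_{sa}=\frac{r(s,a)}\tau+\gamma\sum_{s'}P(s'|s,a)v_{s'}.$$
Thus entering a removed block ends the task. Put $W(U)=(1-\gamma)\tau\sum_s\Xi(s)v_s(U)$, which is independent of the reports in $U$. Define $h_i$ as in Algorithm 1 with $F=(N-1)W$. The expected total payment is then $\Delta_t$.

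We repeat Steps 1, 2 and 4 of Appendix B.2, with $K=H^2/\tau$ and $x_0=1/(32HK)$.

*Step 1.* All three families of functions are nonincreasing, and $0\le v_s\le H/\tau$. Entering a newly removed block loses at most $H/\tau$. Hence (6) holds for $v_s$ with each $o_j$ multiplied by $H$, using the policy $\pi_0e^{q-\tilde v}$. By averaging and convexity, bounds of the form (6) also hold for $q_{sa}$ and $\tilde v_s$.

*Step 2.* Let $b$ be the maximum of all $\|v_s\|_2$ and $\|\tilde v_s\|_2$, and let $\nu=xK+b$. When $\nu\le1$, the earlier argument gives $\|\tilde v_s\|_2\le\gamma b+4\nu^2$. By (4) and $x\le\nu$,
$$\|v_s\|_2\le\|\tilde v_s\|_2+x\|\tilde v_s\|_1\le\gamma b+5\nu^2.$$
So (7) holds. It follows that $\nu\le2xK$ and $\|F\|_1\le2HNx$ for all $x\le x_0=\tau/(32H^3)$.

*Step 4.* If $t=\lfloor Nx_0/e\rfloor\ge1$, we obtain $|\Delta_t|\le2eHt\,e^{-t}$. Otherwise we use $t=1$, for which Step 1 gives $|\Delta_1|\le H$. The claimed bound follows. ∎

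### D.2 Proof of Theorem 3(b)

Let $\hat y$ be the planned feature vector, and let $Y_1,Y_2$ be the two observations. Define
$$Q=\psi(\hat y)+\langle\nabla\psi(\hat y),Y_1-\hat y\rangle-\tfrac L2\langle Y_1-\hat y,\ Y_2-\hat y\rangle.$$
If the executed policy has mean feature vector $y$, then independence and smoothness give
$$\mathbb EQ=\psi(\hat y)+\langle\nabla\psi(\hat y),y-\hat y\rangle-\tfrac L2\|y-\hat y\|^2\le\psi(y),$$
with equality when $y=\hat y$.

Pay $\phi_i=\sum_{j\ne i}Z_j+Q-h_i$, where $h_i$ is independent of $i$'s report. If the others are honest and obedient, agent $i$ obtains in expectation at most the true optimum minus $h_i$. It attains this bound by being honest and obedient. The expected total payment is then $F(\emptyset)-\sum_ih_i$, with $F=NW-R$.

Define $W(U)$ and $R(U)$ by restricting (1) to measures that vanish on the blocks in $U$. This set is nonempty by assumption, and it does not depend on the reports in $U$. It is a face of the occupancy polytope, so its vertices come from deterministic policies that avoid those blocks.

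Thus (10) holds with one atom per deterministic policy, where $E_\omega$ is the policy's entire crew, and Lemma 5 applies. Moreover, $|F(U)-F(\emptyset)|\le2N+1\le3N$. Define $h_i$ as in Algorithm 1. In Appendix C.2, use the bound $3N$ for both $\Phi_{|f|}(p)$ and $|\Delta_1|$. This gives imbalance at most $15mN\,2^{-mI((d+1)/m)}$. ∎
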